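\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bucket}{\textsc{Bucket}}
\newcommand{\Grid}{\textsc{ForecastGrid}}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\UCal}{\mathsf{UCal}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tot}{sum}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
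\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{Multiclass U-Calibration Has Minimax Rate $\sqrt{T}\,(\log T)^{1/2-1/K+o(1)}$\\ for $K\ge4$ Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The U-calibration error of a sequence of forecasts is its largest regret under any bounded proper scoring rule. Kleinberg, Paes Leme, Schneider and Teng showed that expected error $O(\sqrt T)$ is achievable for binary events. For $K\ge3$ outcomes they controlled only the expected regret of each fixed scoring rule, and left open the expected regret of the worst one.

We determine this quantity up to powers of $\log\log T$ for every fixed $K\ge4$. We give an explicit forecaster with expected U-calibration error $O(\sqrt T(\log T)^{1/2-1/K}(\log\log T)^4)$, and we prove that every forecaster incurs $\Omega(\sqrt T(\log T/\log\log T)^{1/2-1/K})$. For $K=3$ our bounds do not match: they place the exponent of $\log T$ between $1/6$ and $1/4$.
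\end{abstract}

\section{Introduction}

Suppose that a weather service publishes, each morning, probabilities for sun, cloud, rain and snow. Its readers have different stakes in the weather, and each acts as though the forecast were correct. After $T$ days, every reader compares their payoff with that of the best fixed action. How small can the service make the regret of the reader who fared worst?

\citet{klst} named this regret the \emph{U-calibration error}. Readers correspond to bounded proper scoring rules $\ell$, so the error is $\UCal=\sup_\ell\Reg_\ell$. Their main theorem is that $\E[\UCal]=O(\sqrt T)$ is achievable when there are two outcomes. For $K$ outcomes they proved $\sup_\ell\E[\Reg_\ell]=O(K\sqrt T)$. This weaker guarantee, called \emph{pseudo}-U-calibration, allows that in every run of the algorithm some reader does badly. For $\E[\UCal]$ itself they had only the bound $O(T^{K/(K+1)})$ inherited from calibration.

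We extend their main theorem to any fixed number of outcomes, with the optimal power of $\log T$ when $K\ge4$. Let $U_K(T)$ be the minimax value of $\E[\UCal]$ in their model.

\begin{theorem}\label{thm:main}
For every $K\ge4$ there are constants $c_K,C_K>0$ such that, for all sufficiently large $T$,
\[
c_K\sqrt T\left(\frac{\log T}{\log\log T}\right)^{\frac12-\frac1K}\le U_K(T)\le C_K\sqrt T\,(\log T)^{\frac12-\frac1K}(\log\log T)^4 .
\]
The lower bound also holds for $K=3$, and $U_3(T)\le U_4(T)$.
\end{theorem}

The exponent $1/2-1/K$ vanishes at $K=2$, in agreement with the binary theorem. The proof has three parts.

\begin{enumerate}
\item \textbf{Few distinct predictions.} The class of multiclass scoring rules is too large for the uniform convergence argument of the binary case. In Section~\ref{sec:bucket} we instead work in stages, each using a constant number of predictions. A determinant doubles in every stage, so there are $O(\log T)$ stages. The main remaining cost is the sampling noise of each stage.
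\item \textbf{Paying for noise at second order.} In Section~\ref{sec:grid} we perturb the predictions by the points of a $(K-2)$-dimensional grid, taken in random order. Noise is then charged only through the curvature of the scoring rule, which is small on average over the grid. The grid is paid for once and used many times. Up to powers of $\log\log T$, this saves a factor $(\log T)^{1/K}$ over adding up the noise stage by stage.
\item \textbf{A matching lower bound.} In Section~\ref{sec:lower} one outcome becomes geometrically more frequent, which forces the predictions to reveal the time at which they were made. A scoring rule chosen in hindsight can then bet separately on the noise of each period, in the other $K-2$ dimensions. An energy inequality shows that many small bets fit into one proper rule.
\end{enumerate}

\subsection{Related Work}

\citet{luo} showed that the minimax pseudo-U-calibration error is $\Theta(\sqrt{KT})$. They also bounded $\E[\sup_\ell\Reg_\ell]$ over subclasses of scoring rules, such as Lipschitz rules and classes with small covering numbers. \citet{flms1,flms2} and \citet{dew} gave forecasters that also adapt to the difficulty of each rule. Their guarantees concern the expected regret of a fixed rule, and \citet{dew} notes that moving the supremum inside the expectation needs a different argument.

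A second line of work controls the swap regret of all downstream agents. \citet{huwu} obtain $\widetilde O(\sqrt T)$ for binary events. \citet{rothshi} and \citet{rivkin} treat higher dimensions, with bounds that grow with the number of actions available to an agent. U-calibration places no limit on that number. We know of no published bound of the form $T^{1/2+o(1)}$ on $U_K(T)$ for any $K\ge3$.

Several of our tools are borrowed. Within a stage we use the minimax step familiar from approachability and calibration \citep{blackwell,fv,hart}. Barycentric spanners were brought to online learning by \citet{ak}, and counting phases by a doubling determinant is standard in linear bandits \citep{aps}. The grid plays the role of the noise in Follow-the-Perturbed-Leader \citep{kv,klst}, and its multiscale analysis is modeled on the theory of random matchings \citep{akt}. Lemma~\ref{lem:fill} is a continuous, dual version of the fact that moving a constant fraction of mass to distance $n$ in $\mathbb Z^d$ takes $\Omega(n^{d+2})$ local spreading moves. That fact is due to \citet{overhang} for $d=1$ and to \citet{fpr} in general.

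\section{Model and Preliminaries}

\subsection{Forecasters and scoring rules}

We use the model of \citet{klst}. Outcomes $1,\dots,K$ are identified with the unit vectors $e_1,\dots,e_K$. An oblivious adversary fixes $\bx=(x_1,\dots,x_T)$. In round $t$ a randomized forecaster, who knows $T$, announces $p_t$ in the simplex $\Delta_K$ and then observes $x_t$.

A scoring rule $\ell:\Delta_K\times[K]\to\R$ is \emph{proper} if, for every $q$, the choice $p=q$ minimizes $\E_{x\sim q}[\ell(p,x)]$. Let $\cL$ be the set of proper rules with values in $[-1,1]$. With $\beta=\frac1T\sum_tx_t$, define
\[
\Reg_\ell=\sum_{t=1}^T\big(\ell(p_t,x_t)-\ell(\beta,x_t)\big),\qquad
\UCal=\sup_{\ell\in\cL}\Reg_\ell,\qquad
U_K(T)=\inf_{\text{forecasters}}\ \max_{\bx}\ \E[\UCal].
\]

Throughout, $L=\lceil\log T\rceil$, implicit constants depend only on $K$, and $T$ is large in terms of $K$. We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. The \emph{mass} of a nonnegative vector $y$ is $\|y\|_1$, and $[y]=y/\|y\|_1$ is its normalization.

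A \emph{barycentric spanner} of a finite set of vectors is a basis of their span, chosen from the set, of maximum volume. By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ in this basis.

\subsection{Scoring rules as convex functions}

Call $(g,H)$ a \emph{gain pair} if $H:\R^K\to\R$ is convex and positively homogeneous, $g:\Delta_K\to\R^K$, and $\ip{g(p)}{y}\le H(y)$ for all $p$ and $y$, with equality when $y=p$. Such an $H$ is subadditive.

\begin{lemma}\label{lem:pair}
Fix $\bx$ and $\ell\in\cL$. Let $g(p)_i=\ell(\beta,i)-\ell(p,i)$ and $H(y)=\sup_p\ip{g(p)}{y}$. Then $(g,H)$ is a gain pair, $H$ is nonnegative and $2\sqrt K$-Lipschitz, and $\Reg_\ell=-\sum_t\ip{g(p_t)}{x_t}$.
\end{lemma}
\begin{proof}
Equality at $y=p$ is properness. Nonnegativity follows from $g(\beta)=0$, and the Lipschitz bound from $\|g(p)\|\le2\sqrt K$. The last claim is the definition of regret.
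\end{proof}

We call the sum of $\ip{g(p_t)}{x_t}$ over a set of rounds the \emph{gain} in those rounds.

We will need the fact that a Lipschitz convex function has little curvature on average. Given orthonormal vectors $f_1,\dots,f_d\in\R^K$, a \emph{grid} of side $r$ and spacing $s$ is a translate of $\{s\sum_ki_kf_k: i\in\{1,\dots,r\}^d\}$. For $o\in\R^K$ and $h>0$ let
\[
\Gamma_h(o)=\sum_{k=1}^d\big(H(o+hf_k)+H(o-hf_k)-2H(o)\big).
\]
The next lemma is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:curv}
Let $H:\R^K\to\R$ be convex and $O(1)$-Lipschitz.
\begin{enumerate}
\item[(a)] If $a$ is a subgradient of $H$ at $o$, and $y\in\mathrm{span}(f_1,\dots,f_d)$ has $\|y\|\le h/\sqrt d$, then
$0\le H(o+y)-H(o)-\ip ay\le\Gamma_h(o)$.
\item[(b)] If $h$ is a multiple of $s$, then the sum of $\Gamma_h$ over a grid of side $r$ and spacing $s$ is $O(r^{d-1}h^2/s)$.
\end{enumerate}
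\end{lemma}

\section{An algorithm for multiclass U-calibration}

\subsection{Forecasting with a reserve}\label{sec:bucket}

Suppose we predict $[y]$ on a set of rounds whose outcomes sum to exactly $\alpha y$. Then our gain is $H(\alpha y)$, for every scoring rule at once. If the outcomes fall short of $\alpha y$ by a vector $P$, the gain is still at least $H(\alpha y)-H(P)$. We can view this as spending $P$ and earning $\alpha y$. Our subroutine keeps the vectors it has earned and spends them to correct later rounding errors.

A \emph{reserve} $\cP$ is a finite list of nonnegative vectors in $\R^K$. Write $\tot(\cP)$ for their sum and $H(\cP)=\sum_{P\in\cP}H(P)$. The mass of $\cP$ is that of $\tot(\cP)$. Let $\vol(\cP)$ be the largest absolute determinant of $K$ vectors from $\cP$, or $0$ if there are fewer than $K$. It is at most the $K$-th power of the mass. Set
\[
\Lambda=K2^{K+2},\qquad\delta=\frac1{4(\Lambda+1)},\qquad n_0=\frac T{L^3}.
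\]

\begin{algorithm}[H]
\caption{\Bucket, started from a reserve $\cP$}
Repeat the following \emph{stage} until halted.
\begin{enumerate}
\item Append $e_1,\dots,e_K$ to $\cP$. Let the columns of $B$ be a barycentric spanner of $\cP$, and let $\|y\|_B=\|B^{-1}y\|_\infty$.
\item Divide each facet of $[-1,1]^K$ into closed $(K-1)$-dimensional cubes of side $\delta$. For each such cube $b$, let $C_b=\{q\in\Delta_K:B^{-1}q/\|q\|_B\in b\}$. If $C_b\ne\emptyset$, open a \emph{bucket} $b$ with count $n_b=0$, error $\xi_b=0$, and vector $y_b=q/\|q\|_B+\delta B\one$ for some $q\in C_b$.
\item In each round $t$, let $q_b$ maximize $\ip{\xi_b}{q}$ over $q\in C_b$. Draw a bucket $b$ of this stage from a distribution satisfying
\begin{equation}\label{eq:hedge}
\E_b\left[\frac{\ip{\xi_b}{e_i-q_b}}{n_b+n_0+1}\right]\le0\qquad\text{for all }i\in[K].
\end{equation}
Predict $p_t=[y_b]$ and set $q_t=q_b$. After seeing $x_t$, add $x_t-q_t$ to $\xi_b$ and $1$ to $n_b$. The stage is \emph{complete} once the sum of $\|q_t\|_B$ over its rounds reaches $\Lambda$.
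\item When the stage is complete or the run is halted, let
\[
\alpha_b=\sum_{t\in b}\|q_t\|_B,\qquad\gamma_b=B^{-1}\Big(\alpha_by_b-\sum_{t\in b}q_t\Big),
\]
where $t\in b$ means that $b$ was drawn in round $t$. In $\cP$, multiply the $k$-th column of $B$ by $1-\sum_b\gamma_{b,k}$, for each $k$. For each facet, append the sum of $\alpha_by_b$ over the buckets on that facet.
\end{enumerate}
\end{algorithm}

The sets $C_b$ are polytopes covering $\Delta_K$. So for every $\bar x\in\Delta_K$ some bucket has $\ip{\xi_b}{\bar x-q_b}\le0$, and the minimax theorem gives a distribution satisfying \eqref{eq:hedge}. Since $\|e_i\|_B\le1$, we have $\sum_b\alpha_b\le\Lambda+1$ in every stage. By the choice of $y_b$, we have $\gamma_b\in[0,2\delta\alpha_b]^K$. Hence the multipliers in step 4 lie in $[1/2,1]$, and $\cP$ remains a reserve.

\begin{lemma}\label{lem:bucket}
Run \Bucket{} from $\cP$ and halt it at a bounded stopping time. Suppose it has begun $m\ge1$ stages and completed $m'$ of them. Let $\cP'$ be the final reserve, and let $\cP^+$ be $\cP$ together with $m$ copies of each $e_i$. Then:
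\begin{enumerate}
\item[(a)] $\tot(\cP')=\tot(\cP^+)+\sum_tq_t$.
\item[(b)] $\sum_t\ip{g(p_t)}{q_t}\ge H(\cP')-H(\cP^+)$ for every gain pair $(g,H)$.
\item[(c)] $\vol(\cP')\ge2^{m'-K}\max\{1,\vol(\cP)\}$.
\item[(d)] The run opens $O(m)$ buckets. The sum $\Psi=\sum_b\|\xi_b\|^2/(n_b+n_0)$ over all of them satisfies $\Psi\le O(m\log L)+8\log\Phi$ for a positive random variable $\Phi$ with $\E[\Phi]\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sum_{t\in b}q_t=\alpha_by_b-B\gamma_b$, which gives (a). Since $\gamma_b\ge0$, it also gives
\[
\sum_{t\in b}\ip{g([y_b])}{q_t}\ge H(\alpha_by_b)-\sum_k\gamma_{b,k}H(Be_k).
\]
Summing over buckets and using subadditivity on each facet proves (b).

In a complete stage, the buckets on some facet have $\sum\alpha_b\ge\Lambda/(2K)=2^{K+1}$. Suppose this facet fixes coordinate $k$. These buckets share the value $(B^{-1}y_b)_k=\pm1+\delta$, so the vector $y$ appended for the facet has $|(B^{-1}y)_k|\ge2^K$. Together with the rescaled columns of $B$ other than the $k$-th, it has absolute determinant at least $2|\det B|$. An incomplete stage loses at most a factor $2^K$, and only the last stage can be incomplete. This proves (c).

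For (d), each stage opens $O(1)$ buckets. Suppose $b$ is drawn in round $t$. With the values before the update, put $\nu=n_b+n_0$ and $Y=\ip{\xi_b}{x_t-q_t}/(\nu+1)$. Since $\|x_t-q_t\|^2\le2$, we have $|Y|\le2$ and $Y^2\le2\|\xi_b\|^2/(\nu+1)^2$. The increase in $\Psi$ is therefore at most
\[
2Y+\frac2{\nu+1}-\frac{\|\xi_b\|^2}{\nu(\nu+1)}\le2Y-\frac{Y^2}2+\frac2{\nu+1}.
\]
The terms $2/(\nu+1)$ sum to at most $2\log(1+T/n_0)=O(\log L)$ per bucket. Let $\Phi$ be the product of $\exp(Y/4-Y^2/16)$ over all rounds. Each factor is at most $1+Y/4$, because $e^{u-u^2}\le1+u$ for $|u|\le1/2$. By \eqref{eq:hedge}, $Y$ has nonpositive conditional mean. So the partial products form a supermartingale, and $\E[\Phi]\le1$.
\end{proof}

Apply (b) to the pair of Lemma~\ref{lem:pair}, and bound $\sum_b\|\xi_b\|$ by Cauchy--Schwarz. This shows that a run of $\tau$ rounds has gain at least
\begin{equation}\label{eq:plain}
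H(\cP')-H(\cP)-O\Big(m+\sqrt{\Psi\,(\tau+mn_0)}\Big).
\end{equation}

\subsection{Reusing a grid of perturbations}\label{sec:grid}

The bound \eqref{eq:plain} pays for every error $\xi_b$ in full. Over $T$ rounds there may be about $L$ errors, each of size about $\sigma=\sqrt{T/L}$. To do better, we split time into $O(L)$ segments. In each segment we mix the predictions with a vector $c+z$, where $z$ belongs to a grid of side $r$ and spacing $\sigma$. An error then costs only the curvature of $H$ near $c+z$, which by Lemma~\ref{lem:curv} is about $\sigma/r$ on average.

Each segment spends its grid point and earns it back, displaced by the outcomes of the segment. The next theorem says that if the points are used in random order, the displaced grid can be exchanged cheaply for a translate of the original. It places no restriction on the size of the displacements. The proof is in Appendix~\ref{app:jensen}.

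\begin{theorem}\label{thm:jensen}
Let $Z\subset\R^K$ be a grid of dimension $d\ge2$, spacing $\sigma$ and side $r$, where $r\ge2$ is a power of two. Let $M=r^d$, and let $V_1,\dots,V_M\in\R^K$ be fixed vectors with mean $\bar V$. If $z_1,\dots,z_M$ is a uniformly random ordering of $Z$, then
\[
\E\,\sup_H\Big[\sum_{z\in Z}H(z+\bar V)-\sum_{j=1}^MH(z_j+V_j)\Big]=O(\sigma r^{d-1}\log^4r),
\]
where the supremum is over all convex $1$-Lipschitz functions $H:\R^K\to\R$.
\end{theorem}

Creating the grid costs about $\sigma r^{d+1}$, and the noise costs about $\sigma L/r$. The two balance at $r=L^{1/(d+2)}$. A warm-up supplies vectors large enough to absorb all errors in two of the $K$ dimensions, so we can take $d=K-2$.

Formally, let $K\ge4$, let $r$ be the power of two in $[L^{1/K},2L^{1/K})$, and set
\[
d=K-2,\quad M=r^d,\quad n=\lceil T/L\rceil,\quad\sigma=\sqrt n,\quad\eta=L^{-2},\quad m_0=\lceil6K\log_2L\rceil.
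\]

\begin{algorithm}[H]
\caption{\Grid{} (halted after round $T$)}
\begin{enumerate}
\item Run \Bucket{} from the empty reserve for $\lceil T/L^2\rceil$ rounds. Let $S$ be the sum of the final reserve.
\item Run \Bucket{} from $(S,\sqrt Te_1,\dots,\sqrt Te_K)$ until $m_0$ stages are complete. Let the columns of $B_*$ be a barycentric spanner of the final reserve. Let $W$ be the span of the top two left singular vectors of $B_*$, and let $f_1,\dots,f_d$ be an orthonormal basis of $W^\perp$. Set
\[
Z=\Big\{\sigma\sum_ki_kf_k:i\in\{1,\dots,r\}^d\Big\},\qquad c=2\sqrt d\,r\sigma\one,\qquad\cP=\emptyset.
\]
\item Repeat the following \emph{sweep}. Draw a fresh uniformly random ordering $z_1,\dots,z_M$ of $Z$, and put $\tilde c=c+\eta B_*\one$. For $j=1,\dots,M$, play a \emph{segment}:
\begin{enumerate}
\item Run \Bucket{} from $\cP$ until $n$ rounds have passed or $m_0$ stages are complete. Whenever it would predict $p$, predict $[\,p+(\tilde c+z_j)/(6n)\,]$ instead.
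\item Let $X$ be the sum of the outcomes in the segment, and let $\cP^+,\cP'$ be as in Lemma~\ref{lem:bucket}. Set $V_j=(1-\eta)(\tilde c+\tot(\cP^+)+X)$. Replace $\cP$ by
\[
\cP^{\rm new}=\Big(\eta\big(P+\tfrac{\|P\|_1}{6n}\,\tilde c\big)\Big)_{P\in\cP'}.
\]
\end{enumerate}
At the end of the sweep, replace $c$ by $\frac1M\sum_jV_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $K\ge4$ and every $\bx$, \Grid{} satisfies $\E[\UCal]=O(\sqrt T\,L^{1/2-1/K}\log^4L)$.
\end{theorem}

We first check that the predictions are well defined and that there are few segments.

\begin{lemma}\label{lem:book}
Step 1 has $O(L)$ stages. If step 2 finishes, the second singular value of $B_*$ is at least $L^4\sqrt T$. Step 3 has $O(L)$ segments. At the start of each, $\cP$ has mass at most $n$ and $c+z\ge0$ for all $z\in Z$.
\end{lemma}
\begin{proof}
Every stage contains a round, so the mass of $S$ is at least $T/L^2$ and at most $O(T/L^2)$. Lemma~\ref{lem:bucket}(c) then bounds the number of stages in step 1 by $O(L)$.

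Step 2 starts with volume at least $T^{(K+1)/2}/(KL^2)$ and ends with mass at most $2T$. So the singular values $s_1\ge s_2\ge\cdots$ of $B_*$ satisfy
\[
2Ts_2^{K-1}\ge s_1s_2^{K-1}\ge|\det B_*|\ge2^{m_0-K}\,\frac{T^{(K+1)/2}}{KL^2}.
\]
Since $2^{m_0}\ge L^{6K}$, this gives $s_2\ge L^4\sqrt T$.

Consider the first $J$ segments, where $J\le L^{3/2}$, and argue by induction. If $\cP$ has mass at most $n$, then $\cP'$ has mass at most $2n+Km_0\le3n$. A sweep thus adds at most $2\eta T+3n\le4n$ to the mass of $c$, and $\|\tilde c\|_1=O(nL^{3/2})$. Hence $\cP^{\rm new}$ has mass at most $\eta(3n+\|\tilde c\|_1/2)\le n$. Also $V_j\ge(1-\eta)c$, so every coordinate of $c$ stays above half its initial value. This gives $c+z\ge0$.

The quantity $\log_2\max\{1,\vol(\cP)\}$ lies in $[0,K\log_2n]$. The linear map taking $\cP'$ to $\cP^{\rm new}$ has determinant $\eta^K(1+\|\tilde c\|_1/(6n))\ge\eta^K$. By Lemma~\ref{lem:bucket}(c), a segment with $m'$ complete stages therefore increases this quantity by at least $m'-K-2K\log_2L\ge m'-m_0/2$. All but at most $L+1$ segments have $m'=m_0$. Thus $(J/2-L-1)m_0\le K\log_2n$, so $J=O(L)$. In particular the limit $L^{3/2}$ is never reached.
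\end{proof}

Now fix $\ell\in\cL$ and take $(g,H)$ from Lemma~\ref{lem:pair}. Write $H(B_*)$ for the sum of $H$ over the columns of $B_*$. Define $\kappa(o)=\sum_h\Gamma_h(o)/h^2$, where $h$ runs through $\sigma,2\sigma,4\sigma,\dots$ up to the first value that is at least $17\sqrt dL^2\sigma$. By Lemma~\ref{lem:curv}(b), for every $c$,
\begin{equation}\label{eq:kappa}
\sum_{z\in Z}\kappa(c+z)=O\big(r^{d-1}\sigma^{-1}\log L\big).
\end{equation}

\begin{lemma}\label{lem:segment}
If the $j$-th segment of a sweep has $\Psi\le L^2$, then its gain is at least
\[
H(z_j+V_j)-H(c+z_j)+H(\cP^{\rm new})-H(\cP)-\eta H(B_*)-O(1+\Psi)\Big(\sigma^2\kappa(c+z_j)+\frac{\sigma\log L}L\Big).
\]
\end{lemma}
\begin{proof}
Let $w=\tilde c+z_j$, and let $A$ be the linear map $Ay=y+\ip\one y\,w/(6n)$. The algorithm predicts $[Ap]$ in place of $p$. The functions $p\mapsto A^{\mathsf T}g([Ap])$ and $H\circ A$ form a gain pair. Define
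\[
\lambda_b=\frac{n_b}{6n},\qquad\lambda_+=\frac{\|\tot(\cP^+)\|_1}{6n},\qquad\lambda_0=1-\lambda_+-\sum_b\lambda_b\ge\frac12 .
\]
With $g_b=g([Ay_b])$, Lemma~\ref{lem:bucket}(b) for this pair gives
\[
\sum_b\Big\langle g_b,\ \sum_{t\in b}q_t+\lambda_bw\Big\rangle\ge H(A\cP')-H(A\cP^+)\ge H(A\cP')-H(\cP^+)-\lambda_+H(w).
\]
The gain of the segment equals the left side minus $\sum_b\ip{g_b}{\lambda_bw-\xi_b}$. Putting $\xi=\sum_b\xi_b$, we see that it is at least $\mathrm{Out}-\mathrm{In}-H(\cP)-O(m_0)$, where
\[
\mathrm{Out}=H(A\cP')+H(\lambda_0w+\xi),\qquad
\mathrm{In}=\lambda_+H(w)+\sum_bH(\lambda_bw-\xi_b)+H(\lambda_0w+\xi).
\]

By Lemma~\ref{lem:bucket}(a), the vectors appearing in $\mathrm{Out}$ sum to $w+\tot(\cP^+)+X$. Apply subadditivity to a $1-\eta$ fraction of $\mathrm{Out}$, and $H\ge0$ to the rest. This gives
\[
\mathrm{Out}\ge H\big((1-\eta)z_j+V_j\big)+\eta H(A\cP')\ge H(z_j+V_j)+H(\cP^{\rm new})-O(\eta\|z_j\|).
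\]
Both $\eta\|z_j\|$ and $m_0$ are $O(\sigma/L)$.

To bound $\mathrm{In}$, first replace $\xi_b$ by zero in every bucket with $n_b<n_0$, and change $\xi$ accordingly. By Cauchy--Schwarz, this alters $\mathrm{In}$ by $O(\sqrt{\Psi m_0n_0})=O((1+\Psi)\sigma\log L/L)$. The remaining errors satisfy $\sum_b\|\xi_b\|^2/\lambda_b\le12n\Psi$. By Cauchy--Schwarz again, $\|\xi\|^2/\lambda_0\le12n\Psi$. So the modified expression has the form $\sum_i\lambda_iH(w+v_i)$, where
\[
\sum_i\lambda_i=1,\qquad\sum_i\lambda_iv_i=0,\qquad\sum_i\lambda_i\|v_i\|^2\le24\sigma^2\Psi .
\]
Whenever $v_i\ne0$ we have $\lambda_i\ge n_0/(6n)\ge1/(12L^2)$, and hence $\|v_i\|\le17L^2\sigma$.

Write $v_i=v_i^\perp+B_*\theta_i$, with $v_i^\perp\in W^\perp$ and $B_*\theta_i\in W$. Lemma~\ref{lem:book} gives $\|\theta_i\|_\infty\le\|v_i\|/(L^4\sqrt T)\le\eta$. By subadditivity,
\[
H(w+v_i)\le H(c+z_j+v_i^\perp)+\sum_k(\eta+\theta_{i,k})H(B_*e_k).
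\]
Let $a$ be a subgradient of $H$ at $c+z_j$. Apply Lemma~\ref{lem:curv}(a) with the smallest $h\in\{\sigma,2\sigma,4\sigma,\dots\}$ that is at least $\sqrt d\|v_i\|$. We obtain
\[
H(c+z_j+v_i^\perp)\le H(c+z_j)+\ip a{v_i^\perp}+(\sigma^2+4d\|v_i\|^2)\,\kappa(c+z_j).
\]
When we average with weights $\lambda_i$, the terms linear in $v_i$ cancel. What remains is $H(c+z_j)+\eta H(B_*)+O(1+\Psi)\sigma^2\kappa(c+z_j)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the total gain from below, using error terms that do not depend on $\ell$. By \eqref{eq:plain}, the gain in step 1 is at least $H(S)-E_1$. The gain in step 2 is at least $H(\cP')-H(S)-E_2$, where $\cP'$ is its final reserve. Lemmas~\ref{lem:bucket}(d) and~\ref{lem:book} give
\[
\E[E_1]=O\big(L+\sqrt{L\log L\cdot T/L^2}\big)=O(\sqrt T),\qquad\E[E_2]=O(\sqrt T\log L).
\]
If step 3 is never reached, we are done because $H\ge0$. Otherwise the first two steps gain at least $H(B_*)-E_1-E_2$.

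Let $\Psi_*$ be the largest value of $\Psi$ over all segments, or $0$ if there are none. By Lemma~\ref{lem:bucket}(d), $\Psi_*\le O(\log^2L)+8\log(1+\sum\Phi)$. The sum is over the $O(L)$ segments and has expectation $O(L)$. Jensen's inequality gives $\E[\Psi_*]=O(\log^2L)$, and Markov's inequality gives $\Pr[\Psi_*>L^2]\le1/T$. Since $\UCal\le2T$, that event contributes at most $2$ to $\E[\UCal]$.

When $\Psi_*\le L^2$, we sum Lemma~\ref{lem:segment} over all segments. The terms $H(\cP^{\rm new})-H(\cP)$ telescope to a nonnegative number. The terms $\eta H(B_*)$ add up to at most $H(B_*)$. For a complete sweep that moves $c$ to $c'$,
\[
\sum_j\big(H(z_j+V_j)-H(c+z_j)\big)\ge\sum_{z\in Z}H(c'+z)-\sum_{z\in Z}H(c+z)-\Xi,
\]
where $\Xi\ge0$ is $2\sqrt K$ times the supremum in Theorem~\ref{thm:jensen}. For a final incomplete sweep, the left side is at least $-\sum_zH(c+z)$. These bounds telescope, and initially $\sum_zH(c+z)=O(\sigma r^{d+1})$. There are $O(L/r^d)$ sweeps. So \eqref{eq:kappa} gives, for all $\ell$ simultaneously,
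\[
\Reg_\ell\le E_1+E_2+O(\sigma r^{d+1})+O\Big((1+\Psi_*)\frac{\sigma L\log L}r\Big)+\sum_{\text{complete sweeps}}\Xi .
\]

Condition on the internal coins of all runs of \Bucket. The orderings affect only the announced predictions, and $\bx$ is fixed. So these coins determine $Z$, the segments and all the vectors $V_j$, while the orderings remain uniform. Theorem~\ref{thm:jensen} therefore applies to each complete sweep, and
\[
\E[\UCal]=O\Big(\sqrt T\log L+\sigma r^{K-1}+\frac{\sigma L\log^4L}r\Big)=O\big(\sqrt T\,L^{1/2-1/K}\log^4L\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:three}
To forecast three outcomes, run a forecaster for four and report $(p_1,p_2,p_3+p_4)$ in place of $p$. A bounded proper rule on three outcomes becomes one on four by treating outcome 4 as outcome 3, and the regret is unchanged. Hence $U_3(T)\le U_4(T)$.
\end{remark}

\begin{remark}
Each round of \Grid{} solves one linear program whose size depends only on $K$. The other steps are carried out $\mathrm{polylog}(T)$ times, on lists of length $\mathrm{polylog}(T)$. We have not optimized the dependence on $K$; our bound on the number of buckets in a stage is $2^{O(K^2)}$.
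\end{remark}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $K\ge3$, $U_K(T)=\Omega\big(\sqrt T\,(L/\log L)^{1/2-1/K}\big)$.
\end{theorem}

Together with Theorem~\ref{thm:upper} and Remark~\ref{rem:three}, this proves Theorem~\ref{thm:main}. Fix a forecaster. We may assume that it has $\E[\UCal]\le L\sqrt T$ on every sequence, since otherwise there is nothing to prove. It suffices to find a distribution over $\bx$ on which its expected error is large. We keep $d=K-2$, but the other notation of Section 3 is no longer in force.

\subsection{Outcomes that make predictions reveal the time}

Let $J=\lfloor\log T/(56\log L)\rfloor$ and $n=\lfloor T/J\rfloor$. Divide the rounds into $J$ consecutive \emph{epochs} of length $n$ or $n+1$. Set $u_j=\frac12L^{7(j-J)}$, so that $\frac12T^{-1/8}\le u_j\le\frac12$. Outcomes are drawn independently. In epoch $j$, outcome $K$ has probability $u_j$ and the other outcomes are equally likely.

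Call a round $t$ of epoch $j$ \emph{regular} if $p_{t,K}$ lies in $I_j=[u_j/L^4,\,2u_j]$. The intervals $I_j$ are disjoint.

\begin{lemma}\label{lem:regular}
The expected number of irregular rounds is $O(T/L^3)$.
\end{lemma}
\begin{proof}
For $v\in(0,1]$, consider the rule $\ell(p,x)=1[p_K<v]\,(1[x=K]-v)$, which belongs to $\cL$. The total loss of $\beta$ is the smaller of $0$ and $\sum_t(1[x_t=K]-v)$. Hence
\[
\UCal\ge\sum_{t:\,p_{t,K}<v}(1[x_t=K]-v)\qquad\text{and}\qquad\UCal\ge\sum_{t:\,p_{t,K}\ge v}(v-1[x_t=K]).
\]
Let $N_j^-$ and $N_j^+$ count the rounds of epoch $j$ in which $p_{t,K}$ is below and above $I_j$, respectively. The first inequality, with $v=u_j/L^4$, gives $L\sqrt T\ge u_j\E[N_j^-]-Tu_j/L^4$.

To bound $N_j^+$, change the distribution so that all later epochs have the same law as epoch $j$. This does not change the law of $N_j^+$. With $v=2u_j$, every term of the second sum now has conditional mean at least $u_j$. So $L\sqrt T\ge u_j\E[N_j^+]$.

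Summing over $j$ bounds the expected number of irregular rounds by $JT/L^4+4JLT^{5/8}$.
\end{proof}

\subsection{Filling a convex function}

Our agent will choose a bet $a$ in the closed unit ball $\Ball\subset\R^d$, at a price proportional to $\psi(a)$. To steer its choices, we will withdraw small balls of bets. We need to know how much this raises the effective price.

Let $\omega$ be an open ball whose closure lies in the interior of $\Ball$, and let $\psi$ be convex on $\Ball$. Let $\psi^\omega$ be the largest convex function on $\Ball$ that is at most $\psi$ on $\Ball\setminus\omega$. We call the passage from $\psi$ to $\psi^\omega$ \emph{filling} $\omega$. Filling is monotone in $\psi$, and $\psi^\omega\ge\psi$ with equality outside $\omega$. An affine function that lies below $\psi$ on $\Ball\setminus\omega$ lies below $\psi^\omega$ everywhere. So for all $y\in\R^d$,
\begin{equation}\label{eq:fill}
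\inf_{a\in\Ball}\big(\psi^\omega(a)-\ip ay\big)=\inf_{a\in\Ball\setminus\omega}\big(\psi(a)-\ip ay\big).
\end{equation}
A function obtained from $\|a\|^2$ by finitely many fillings is convex and equals $\|a\|^2$ near $\partial\Ball$. It is therefore Lipschitz, and it lies between $\|a\|^2$ and $1$.

\begin{lemma}\label{lem:fill}
For every $\tau>0$ there is $\tau'=\tau'(\tau,d)>0$ with the following property. If $\psi$ is obtained from $\|a\|^2$ by successively filling $m$ balls of radius $w$, and $mw^{d+2}\le\tau'$, then $\psi(0)\le\tau$.
\end{lemma}
\begin{proof}
Let $\cE(\phi)=\int_\Ball\|\nabla\phi\|^2$. Consider one filling, from $\phi$ to $\phi^\omega=\phi+h$. The function $h$ is nonnegative and Lipschitz, and it vanishes outside $\omega$. The distributional Laplacian of the convex function $\phi^\omega$ is nonnegative, so $\int\ip{\nabla h}{\nabla\phi^\omega}\le0$. By the Poincar\'e inequality on $\omega$ and Cauchy--Schwarz,
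\[
\cE(\phi)-\cE(\phi^\omega)=\int\|\nabla h\|^2-2\int\ip{\nabla h}{\nabla\phi^\omega}\ge\Omega(w^{-2})\int h^2\ge\Omega(w^{-d-2})\Big(\int h\Big)^2 .
\]
The total decrease of $\cE$ is $O(1)$. Applying Cauchy--Schwarz over the $m$ fillings gives
\[
\int_\Ball(\psi(a)-\|a\|^2)\,da=O\big(\sqrt{mw^{d+2}}\big).
\]
By convexity, $\psi(0)$ is at most the average of $\psi$ over the centered ball of radius $s\le1$. That average is at most $s^2+O(s^{-d}\sqrt{\tau'})$. Choose $s$, and then $\tau'$, small enough.
\end{proof}

We also need a bound on martingale fluctuations that holds however the forecaster adapts to the noise. It is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:mart}
Let $S_0=0,S_1,\dots,S_T$ be a martingale whose increments are at most $v$ in absolute value. Suppose the sum $V$ of their conditional variances is always at most $v^2$. Then $\E|S_T|\ge\E[V]/(4v)$.
\end{lemma}

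\subsection{Choosing the scoring rule in hindsight}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta_1,\dots,\zeta_{K-1}\in\R^d$ be unit vectors forming a regular simplex centered at the origin, and let $\zeta_K=0$. In a round of epoch $j$, the vector $\zeta_{x_t}$ has mean zero and covariance $(1-u_j)I/d$, conditionally on $p_t$ and the past. Write $y(p)=\sum_ip_i\zeta_i$. For a small constant $\gamma>0$ to be chosen later, set
\[
w=\gamma J^{-1/K},\qquad\eps=w/\sqrt n,\qquad\theta=\eps/L^2 .
\]
Consider the open balls of radius $w$ centered at the points of $(w/\sqrt d)\mathbb Z^d$ of norm at most $3/4$. For large $T$ we have $w\le1/8$, and there are at most $J$ balls. Every point of norm at most $1/2$ is within $w/2$ of a center. Color the balls so that balls of the same color have disjoint closures. The number $\chi$ of colors depends only on $d$.

\medskip\noindent\emph{Prices.}
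We define convex functions $\psi_1\le\dots\le\psi_{J+1}$ on $\Ball$, starting from $\psi_1(a)=\|a\|^2$. Each $\psi_j$ is determined before epoch $j$ begins. Let $a_j(p)$ minimize $\eps\psi_j(a)-\ip a{y(p)}$ over $\Ball$. If $a_j(p)$ lies in a ball $\omega$, let $a_j^\omega(p)$ minimize the same function over $\partial\omega$. By convexity, it is also a minimizer over $\Ball\setminus\omega$. Ties are broken lexicographically. For a round $t$ of epoch $j$, write $a_t=a_j(p_t)$ and $a_t^\omega=a_j^\omega(p_t)$.

Each ball $\omega$ keeps an open \emph{batch}, initially empty, which collects the regular rounds $t$ with $a_t\in\omega$. At the end of epoch $j<J$, we close every batch that has at least $n$ rounds and replace it by an empty one. At the end of epoch $J$, we close all batches. In both cases we obtain $\psi_{j+1}$ from $\psi_j$ by filling, in a fixed order, the balls whose batches were just closed.

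A batch has at most $3n$ rounds, and a round lies in at most $\chi$ batches. So there are at most $\chi T/n+J\le(2\chi+1)J$ batches, and as many fillings. We have $(2\chi+1)Jw^{d+2}=(2\chi+1)\gamma^K$. By Lemma~\ref{lem:fill}, we can therefore make $\psi_{J+1}(0)$ smaller than any given constant by choosing $\gamma$ small.

For a batch $b$ of the ball $\omega$, let
\[
S_b=\sum_{t\in b}\ip{a_t-a_t^\omega}{\zeta_{x_t}} .
\]
Index batches by their ball and their position among the batches of that ball, with $S_b=0$ for a batch that never opens. Membership of $t$ in $b$ is determined before $x_t$ is drawn, so $S_b$ is the final value of a martingale. Since $\|a_t-a_t^\omega\|\le2w$, Lemma~\ref{lem:mart} applies with $v=w\sqrt{12n}$.

Let $N_{\rm in}$ count the regular rounds with $\|a_t\|\le1/2$, and let $N_{\rm out}$ count the other regular rounds. A round of the first kind has $\|a_t-a_t^\omega\|\ge w/2$ for some ball $\omega\ni a_t$. It contributes at least $w^2/(8d)$ to the conditional variances of that ball's batch. Since $\E[S_b]=0$, we get
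\begin{equation}\label{eq:noise}
\sum_b\E[\max\{S_b,0\}]=\frac12\sum_b\E|S_b|\ge\frac{\eps}{64\sqrt{12}\,d}\,\E[N_{\rm in}].
\end{equation}

\medskip\noindent\emph{The scoring rule.}
After round $T$, pick a color uniformly at random, and \emph{select} the batches of that color with $S_b>0$. Let $R_j$ be the union of the balls whose open batch during epoch $j$ is selected, and let $R_{J+1}=\emptyset$. The agent's actions are the pairs $(j,a)$ with $1\le j\le J+1$ and $a\in\Ball\setminus R_j$. On outcome $x$, the action $(j,a)$ has loss
\[
\eps\psi_j(a)-\ip a{\zeta_x}+s_j1[x=K]+j\theta,
\]
where $s_j=\theta/(2u_j)$ for $j\le J$ and $s_{J+1}=0$. These losses lie in $[-2,2]$. Assigning to each $p$ an action of least expected loss under $p$ defines a proper rule $\ell$ with $\ell/2\in\cL$.

We now identify this action when $p_K\in I_j$. Let $\mu_i$ be the minimum of $\eps\psi_i(a)-\ip a{y(p)}$ over $\Ball\setminus R_i$. Since $\psi_i\ge0$, and $\psi_i=1$ on $\partial\Ball$, every $\mu_i$ lies in $[-\|y(p)\|,\,\eps-\|y(p)\|]$.

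We claim that $\mu_i\le\mu_{i+1}$. If $a_i(p)\notin R_i$, this follows from $\psi_i\le\psi_{i+1}$. Otherwise $a_i(p)$ lies in one of the balls $\omega$ that make up $R_i$. Its boundary is disjoint from $R_i$, so $\mu_i$ is the minimum over $\Ball\setminus\omega$. If the batch of $\omega$ stays open after epoch $i$, then $\omega\subseteq R_{i+1}$ and the claim follows. If it is closed, then $\psi_{i+1}\ge\psi_i^\omega$ and the claim follows from \eqref{eq:fill}.

The best action with first coordinate $i$ has expected loss $\mu_i+s_ip_K+i\theta$. For $i>j$ this is at least the value at $j$, because $\mu_i\ge\mu_j$ and $s_jp_K\le\theta$. For $i<j$ it exceeds the value at $j$ by at least
\[
-\eps+s_{j-1}u_j/L^4-(J+1)\theta=\theta\,(L^3/2-L^2-J-1)>0 .
\]
So when $p_K\in I_j$ we may assign the action $(j,a_j^\omega(p))$ if $a_j(p)$ lies in one of the balls $\omega$ that make up $R_j$, and the action $(j,a_j(p))$ otherwise. For all other $p$ we break ties lexicographically.

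The resulting assignment is determined by the ball, the closing epoch and the selection status of each batch. It therefore belongs to a fixed family of $\exp(O(J\log J))=\exp(O(L))$ assignments.

\medskip\noindent\emph{The regret.}
Let $\hat a_t$ be the bet assigned to $p_t$. The loss in round $t$ is at least $\eps\|\hat a_t\|^2-\ip{\hat a_t}{\zeta_{x_t}}$. In the rounds counted by $N_{\rm out}$, we have $\|\hat a_t\|\ge1/2-2w\ge1/4$. The total loss of $\beta$ is at most that of the fixed action $(J+1,0)$. Hence
\begin{equation}\label{eq:lowerreg}
\Reg_\ell\ge\frac{\eps N_{\rm out}}{16}+\sum_{b\text{ selected}}S_b-\sum_{t\text{ regular}}\ip{a_t}{\zeta_{x_t}}-\sum_{t\text{ irregular}}\ip{\hat a_t}{\zeta_{x_t}}-\eps T\Big(\psi_{J+1}(0)+\frac{J+1}{L^2}\Big).
\end{equation}

The sum over regular rounds has mean zero. Let $N$ be the number of irregular rounds. For a fixed assignment in our family, let $Y$ be the corresponding sum over irregular rounds. Its increments lie in $[-1,1]$ and have conditional mean zero, so $\E[\exp(\lambda Y-\lambda^2N/2)]\le1$ for every $\lambda>0$. Summing over the family and applying Jensen's inequality gives
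\[
\E[\max Y]\le O(L)/\lambda+\lambda\E[N]/2 .
\]
By Lemma~\ref{lem:regular}, the choice $\lambda=L^2/\sqrt T$ makes this $O(\sqrt T/L)$.

By \eqref{eq:noise}, the first two terms of \eqref{eq:lowerreg} have total expectation at least $c_1\eps\,\E[N_{\rm in}+N_{\rm out}]=(1-o(1))c_1\eps T$. Here $c_1>0$ depends only on $d$. Choose $\gamma$ so that $\psi_{J+1}(0)\le c_1/2$. Then
\[
2\,\E[\UCal]\ge(c_1/2-o(1))\,\eps T-O(\sqrt T/L).
\]
Finally, $\eps T\ge\gamma\sqrt T\,J^{1/2-1/K}$ and $J=\Theta(L/\log L)$.
\end{proof}

\begin{question}
What is the exponent of $\log T$ when $K=3$? The grid would then be one-dimensional, and our proof of Theorem~\ref{thm:jensen} needs $d\ge2$. Also, does the upper bound hold against an adaptive adversary? Our proof uses the fact that the outcomes do not depend on the order of the grid.
\end{question}

\appendix

\section{A Jensen Inequality for Randomly Displaced Grids}\label{app:jensen}

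In this appendix we prove Theorem~\ref{thm:jensen}. We bound each $H(z_j+V_j)$ from below by tangent planes taken at grid points near $z_j$. The displacements are sorted into layers, and the rare, extreme ones may use more distant tangents. What a layer gains from its choice of tangent pays for the random fluctuations of the next layer.

\begin{proof}[Proof of Theorem~\ref{thm:jensen}]
By scaling and translating, assume $\sigma=1$ and $\bar V=0$. By Jensen's inequality, $\sum_jH(z_j+V_j)$ is at least $M$ times the value of $H$ at the center of $Z$. So the supremum is always $O(r^{d+1})$. It suffices to bound it by $O(r^{d-1}\log^4r)$ on an event of probability at least $1-r^{-2}$.

\medskip\noindent\emph{Layers.}
Reorder the vectors $V_j$ as follows. Take a barycentric spanner, pad it with other vectors of the list to a \emph{block} of size $K$, put this block first, and repeat on the remaining vectors. Fewer than $K$ leftover vectors go last. For any $\theta\in\R^K$, any block and any later vector $V'$, the block contains a vector $V$ with $|\ip\theta V|\ge|\ip\theta{V'}|/K$.

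Let $\lambda=K\lceil C\log^3r\rceil$ for a large constant $C$. Layer $0$ consists of the indices $j\le\lambda$. For $i\ge1$, layer $i$ consists of the indices with $\lambda2^{(i-1)d}<j\le\lambda2^{id}$. Let $I\le\log_2r$ be the last nonempty layer. Each layer $i<I$ is a union of blocks and has at least $\lambda2^{id}/2$ elements. Define the seminorm
\[
N_i(\theta)=\max_{j\in\text{layer }i}|\ip\theta{V_j}| .
\]

At \emph{level} $i$, divide $Z$ into $2^{id}$ dyadic cubes of side $r/2^i$. Write $Q^+$ for the parent of a cube $Q$. Two cubes of the same level are \emph{adjacent} if they share a facet. Let $V^i(Q)$ be the sum of $V_j$ over the indices $j$ of layer $i$ with $z_j\in Q$. With probability at least $1-r^{-2}$, all of the following hold.
\begin{enumerate}
\item[(i)] Each level-$i$ cube contains $z_j$ for at most $2\lambda$ indices of layer $i$.
\item[(ii)] If $i<I$ and a closed halfspace contains $V_j$ for at least a $1/(2K)$ fraction of the indices of layer $i$, then each level-$i$ cube contains $z_j$ for at least $\lambda/(8K)$ of these indices.
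\item[(iii)] For $1\le k\le i\le I$, each level-$k$ cube $Q$ and each $\theta\in\R^K$,
\[
\big|\ip\theta{V^i(Q)-2^{-kd}V^i(Z)}\big|\le O\Big(\sqrt{\lambda2^{(i-k)d}\log r}\Big)N_i(\theta).
\]
\end{enumerate}
To see this, note that the indices placed in a fixed cube are a uniform sample without replacement. The moment generating function of a sum over such a sample is at most that for sampling with replacement \citep[Theorem 4]{hoeffding}. So the Chernoff and Bernstein bounds apply.

The count in (i) has mean at most $\lambda$, and the count in (ii) has mean at least $\lambda/(4K)$. Each fails its bound with probability $e^{-\Omega(\lambda)}$. There are $r^{O(1)}$ cubes, and halfspaces cut out $r^{O(1)}$ subsets of the indices, so a union bound applies.

For (iii), write the vectors of layer $i$ in a barycentric spanner of that layer. Each coordinate of $V^i(Q)$ is a sum of $M2^{-kd}$ samples from $M$ numbers in $[-1,1]$, of which at most $\lambda2^{id}$ are nonzero. The variance parameter is thus at most $\lambda2^{(i-k)d}$, a quantity that is at least $\log r$. Bernstein's inequality and a union bound give deviation $O(\sqrt{\lambda2^{(i-k)d}\log r})$ in every coordinate. This implies (iii), with an implicit constant independent of $C$.

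\medskip\noindent\emph{Tangent planes.}
Assume (i)--(iii) and fix $H$. Choose a subgradient $a(z)\in\R^K$ at each $z\in Z$, and let $a_Q$ be its average over $Q$. Let $D(z,z')=H(z)-H(z')-\ip{a(z')}{z-z'}$. For every $z'\in Z$,
\begin{equation}\label{eq:tangent}
H(z_j+V_j)-H(z_j)\ge\ip{a(z')}{V_j}-D(z_j,z').
\end{equation}
For a level-$i$ cube $Q$, let $\cN(Q)$ consist of $Q$, the cubes adjacent to it, and, if $i<I$, its children. Let $D_Q$ be the maximum of $D(z,z')$ over $z,z'$ in the union of these cubes. For $j$ in layer $i$, let $Q_j$ be the level-$i$ cube containing $z_j$. Averaging \eqref{eq:tangent} over a cube of $\cN(Q_j)$ gives
\begin{equation}\label{eq:choice}
H(z_j+V_j)-H(z_j)\ge\max_{Q\in\cN(Q_j)}\ip{a_Q}{V_j}-D_{Q_j}.
\end{equation}

Let $Q$ have center $o$ and side $s=r/2^i$. For $z,z'$ as in the definition of $D_Q$, convexity gives $D(z,z')\le H(z)+H(2z'-z)-2H(z')$. The right side is unchanged if we subtract a tangent plane at $o$ from $H$. All three points are within $5s\sqrt d$ of $o$, so Lemma~\ref{lem:curv}(a) gives $D_Q\le2\Gamma_{5ds}(o)$. The centers of the level-$i$ cubes form a grid of side $2^i$ and spacing $s$. By Lemma~\ref{lem:curv}(b), the sum of $D_Q$ over that level is $O(2^{i(d-1)}s)=O(r^{d-1})$. By (i),
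\[
\sum_jD_{Q_j}=O\big(\lambda(I+1)r^{d-1}\big)=O(r^{d-1}\log^4r).
\]

It remains to show that the maxima in \eqref{eq:choice} have a nonnegative sum. Since $\sum_jV_j=0$, their sum is $\sum_{i=0}^I(F_i+G_i)$, where
\[
F_i=\sum_{j\in\text{layer }i}\ip{a_{Q_j}-a_Z}{V_j},\qquad
G_i=\sum_{j\in\text{layer }i}\ \max_{Q\in\cN(Q_j)}\ip{a_Q-a_{Q_j}}{V_j}.
\]
Every term of $G_i$ is nonnegative, and $F_0=0$. So it suffices to prove $|F_i|\le G_{i-1}$ for $1\le i\le I$. We compare both with $\TV_i$, defined as the sum of $N_i(a_Q-a_{Q'})$ over adjacent pairs of level-$i$ cubes.

\medskip\noindent\emph{The fluctuation of layer $i$.}
Let $Q,Q'$ be adjacent level-$k$ cubes with the same parent, where $1\le k\le i$. Pair each of the $2^{(i-k)d}$ level-$i$ cubes in $Q$ with its translate in $Q'$. Each pair is joined by a straight path of adjacent level-$i$ cubes, and each adjacency lies on at most $2^{i-k}$ of these paths. So $N_i(a_Q-a_{Q'})$ is at most $2^{-(i-k)(d-1)}$ times the part of $\TV_i$ inside $Q^+$. Since $a_{Q^+}$ is the average over the children of $Q^+$, it follows that
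\[
\sum_{Q\text{ of level }k}N_i(a_Q-a_{Q^+})=O\big(2^{-(i-k)(d-1)}\big)\TV_i .
\]
The differences $a_Q-a_{Q^+}$ sum to zero at each level. Telescoping over levels therefore gives
\[
F_i=\sum_{k=1}^i\ \sum_{Q\text{ of level }k}\ip{a_Q-a_{Q^+}}{V^i(Q)-2^{-kd}V^i(Z)} .
\]
By (iii), and because $d\ge2$,
\begin{equation}\label{eq:fluct}
|F_i|\le O\big(\sqrt{\lambda\log r}\big)\sum_{k=1}^i2^{(i-k)(1-d/2)}\TV_i=O\Big(\sqrt{\lambda\log^3r}\Big)\TV_i .
\end{equation}

\medskip\noindent\emph{The gain of layer $i-1$.}
For a level-$(i-1)$ cube $P$, let $G(P)$ be the part of $G_{i-1}$ that comes from indices with $z_j\in P$. Fix $\theta$. Each block of layer $i-1$ contains a vector with $|\ip\theta V|\ge N_i(\theta)/K$. So for one choice of sign, at least a $1/(2K)$ fraction of that layer satisfies $\pm\ip\theta{V_j}\ge N_i(\theta)/K$. By (ii), every level-$(i-1)$ cube receives at least $\lambda/(8K)$ of these indices.

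First take $\theta=a_{P'}-a_P$ for adjacent cubes $P,P'$. If the sign is positive, these indices in $P$ can choose $P'$. If it is negative, these indices in $P'$ can choose $P$. In either case,
\[
G(P)+G(P')\ge\frac\lambda{8K^2}N_i(a_P-a_{P'}).
\]
Next take $\theta=a_Q-a_P$ for a child $Q$ of $P$. The numbers $\ip{a_{Q'}-a_P}{V_j}$ sum to zero over the children $Q'$ of $P$, so the largest is at least $2^{-d}|\ip\theta{V_j}|$. Hence
\[
G(P)\ge\frac{2^{-d}\lambda}{8K^2}N_i(a_Q-a_P).
\]
Adjacent level-$i$ cubes have equal or adjacent parents. By the triangle inequality, the last two bounds give $G_{i-1}=\Omega(\lambda)\TV_i$. Comparing with \eqref{eq:fluct}, we get $|F_i|\le G_{i-1}$ once $C$ is large enough.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:curv}}

\begin{proof}
For (a), the function $\phi(y)=H(o+y)-H(o)-\ip ay$ is convex and nonnegative. The vector $y$ lies in the convex hull of the $2d$ points $\pm hf_k$. So $\phi(y)$ is at most the sum of $\phi$ over these points, which is $\Gamma_h(o)$.

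For (b), fix $k$ and one of the $r^{d-1}$ grid lines in direction $f_k$. Let $\rho(o)=H(o+hf_k)-H(o)$, so that $|\rho|=O(h)$. The $k$-th term of $\Gamma_h(o)$ is $\rho(o)-\rho(o-hf_k)$. Its sum along the line telescopes, leaving at most $2h/s$ values of $\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}

\begin{proof}
Let $\tau$ be the first time at which $|S_t|\ge v$, or $T$ if there is no such time. The conditional variances up to time $\tau$ have expected sum $\E[S_\tau^2]$. Those after $\tau$ sum to at most $v^2\,1[\tau<T]\le S_\tau^2$. Since $|S_\tau|\le2v$ and $|S_t|$ is a submartingale,
\[
\E[V]\le2\,\E[S_\tau^2]\le4v\,\E|S_\tau|\le4v\,\E|S_T|.\qedhere
\]
\end{proof}

\end{document}
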